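# On the distance from log-concavity of monotone integrands for Hamilton Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an integrand is computed at each point, from the adjacency matrix of an $n$-vertex graph, by a polynomial-size monotone arithmetic circuit of degree at most $d$, where $n\le d\le n^2$. Suppose also that its logarithm has a polynomial Lipschitz constant, and that its integral separates the graphs with a Hamilton path from the others by a factor of 2. We show, with no complexity assumption, that for some graph its distance $\beta$ from log-concavity is $\Omega\big(n^2/(d\log^5(2d/n))\big)-O(\log n)$. For degree $n-1$, which includes sums over walks, the least possible $\beta$ is $\Theta(n\log n)$. This answers a question of Koutis for such integrands. At degree $\binom n2$ the value $\beta=0$ is attained, and excluding it for polynomial-time integrands would prove P $\ne$ NP.

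## 1 Introduction

Let $F$ be a positive function on the cube $C=[0,1]^N$, and write $I(F)$ for its integral. Put $f=\ln F$, and suppose that $\alpha\ge1$ and $\beta\ge0$ satisfy

$$|f(X)-f(Y)|\le\alpha\|X-Y\|_\infty, \tag{1}$$

$$f(\lambda X+(1-\lambda)Y)\ge\lambda f(X)+(1-\lambda)f(Y)-\beta \tag{2}$$

for all $X,Y\in C$ and $\lambda\in[0,1]$. Building on the volume algorithm of Dyer, Frieze and Kannan [6], Applegate and Kannan [2] showed how to estimate $I(F)$ with relative error $\epsilon$ from $\mathrm{poly}(N,\alpha,1/\epsilon)\,e^{2\beta}$ evaluations of $F$.

Koutis [18] observed that integration can act as a sieve. He attaches a positive term to each $n$-vertex walk of a graph $G$, and evaluates the sum $F_G$ of these terms by dynamic programming. Integration suppresses the walks that repeat a vertex, so $I(F_G)$ tells whether $G$ has a Hamilton path. His $\beta$ is a large polynomial, but a construction with $\beta=o(n)$ would solve Hamilton Path in randomized subexponential time. His main open question asks for a lower bound on $\beta$ that holds for all smooth, efficiently computable integrands obtainable by this technique.

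The randomized Exponential Time Hypothesis rules out $\beta=o(n)$, but only by assuming that the resulting algorithm does not exist. We give an unconditional answer. The question leaves the class of integrands informal, so we choose a broad one.

A *monotone circuit* has as inputs nonnegative constants and a variable $z_e$ for each edge $e$ of the complete graph on $n$ vertices. Every other gate adds or multiplies two earlier gates. The *size* is the number of gates, including the inputs used. The *degree* is the largest degree of a polynomial computed at a gate.

**Definition 1.1.** *A monotone integrand of size $s$ and degree $d$ assigns to each $X\in C$, measurably, a monotone circuit $P_X$ of size at most $s$ and degree at most $d$. We write $F_G(X)$ for its output on the incidence vector of $G$.*

*The integrand has gap $\epsilon\in(0,1]$ if $I(F_G)\ge1+\epsilon$ when $G$ has a Hamilton path, and $I(F_G)\le1$ otherwise. It has parameters $\alpha,\beta$ if every $F_G$ either vanishes identically, or is positive and satisfies (1) and (2).*

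The dimension $N$ is arbitrary, and the dependence of $P_X$ on $X$ need not be computable. After rescaling, the function of [18] is a monotone integrand of size $O(n^3)$ and degree $n-1$. For $2\le n\le d\le n^2$, put

$$\Gamma=\frac{n^2}{d\,\ln^5(2d/n)} .$$

**Theorem 1.2.** *There is an absolute constant $c>0$ such that every monotone integrand of size $s$, degree $d$, gap $\epsilon$ and parameters $\alpha,\beta$ satisfies*

$$\beta+\ln(ns\alpha/\epsilon)\ \ge\ c\,\Gamma .$$

**Corollary 1.3.** *Suppose that $s$, $\alpha$ and $1/\epsilon$ are polynomial in $n$. Then $\beta=\Omega(n)$ if $d=O(n)$, and $\beta=\omega(\log n)$ if $d=o(n^2/\log^6n)$.*

For $d=\Theta(n)$ the theorem is tight up to the value of $c$. Indeed, the Held–Karp recurrence [12] gives an integrand that does not depend on $X$ and has size $O(n^22^n)$. At the degree used in [18] and polynomial size, we determine the order of $\beta$ itself.

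**Theorem 1.4.** *Every monotone integrand of size $s$, degree $n-1$, gap $1$ and parameters $\alpha,\beta$ satisfies*

$$\beta+\ln\alpha\ \ge\ \tfrac13 n\ln n-n\ln\ln(ns)-O(n).$$

*For large $n$ there is one, computable in polynomial time, with $s=O(n^3)$, $\alpha\le n^4$ and $\beta\le2n\ln n+O(n)$.*

The same obstruction applies to Markov chains, with no geometry involved. Let $f_S(X)$ be the total coefficient in $P_X$ of the monomials whose edge set is $S$, so that $F_G=\sum_{S\subseteq G}f_S$. The *auxiliary-variable chain* on $G$ has as states the sets $S\subseteq G$ with $I(f_S)>0$. From $S$ it draws $X$ with density proportional to $f_S$, and then moves to $S'\subseteq G$ with probability $f_{S'}(X)/F_G(X)$. Its stationary distribution is proportional to $I(f_S)$.

**Theorem 1.5.** *Replace $C$ by any measure space, and consider a monotone integrand of size $s$ and degree $d$, with finite integrals and $I(f_\emptyset)>0$. Suppose either that it has gap $\epsilon$, or that on every graph with a Hamilton path the states containing one have stationary probability at least $\epsilon$. Then on some graph with a Hamilton path the chain has conductance at most $64n^2(s/\epsilon)e^{-c\Gamma}$.*

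For example, take any reversible chain on edge sets of size at most $d$, chosen independently of $G$, and reject the moves that leave $G$. Its lazy version is the case in which $X$ is a pair of states and $P_X$ has two monomials. Larger circuits allow block updates carried out by dynamic programming.

The range of degrees in Corollary 1.3 is optimal up to logarithmic factors.

**Proposition 1.6.** *For large $n$ there is a monotone integrand of size $O(n^2)$, degree $\binom n2$ and gap $1$, with $\alpha\le n^5$ and $\beta=0$. If* P = NP*, it is computable in polynomial time.*

Negative results beyond log-concavity usually concern black-box functions [11, 22] or rest on a complexity assumption [8, 18]. Unconditional bounds are known for particular Markov chains, as in Jerrum's analysis of the Metropolis process [14], and for chains that make small moves under a prescribed distribution [5]. Here the distribution and the auxiliary variables are also left to the designer. In this respect the results resemble the lower bounds for linear programming formulations of the travelling salesman problem [7, 25].

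Lower bounds for monotone circuits [16, 21] do not by themselves bound $\beta$, since the circuits of [18] are small. We nevertheless borrow from that subject. Codewords as positive instances go back to Andreev [1], and limited independence to Harnik and Raz [10]. Following a planted solution gate by gate is close to the method of Rossman [23]. The parse trees of Section 3.4 are those of Jerrum and Snir [16], and the barrier at intermediate overlap is the idea of [14].

Section 2 outlines the argument, Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 Overview

We build a graph $G_0$ and a set $\Omega$ of optional edges. Certain subsets of $\Omega$ are *codewords*, and adding optional edges to $G_0$ creates a Hamilton path exactly when a whole codeword is added. The hard graph is $G=G_0\cup R\cup K$, where $R$ is a random subset of $\Omega$ and $K$ is a random codeword.

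Call a monomial *heavy* if it has at least $\ell$ distinct edges in $K$, and *light* otherwise. The threshold $\ell$ has order $\Gamma$ and is a small fraction of $|K|$. Light monomials alone cannot detect Hamilton paths, because planting two incomplete codewords helps them at least as much, on average, as planting one complete codeword. So the heavy monomials must carry a noticeable part of the integral.

On the other hand, if only $3\ell$ edges of $K$ are planted, they are hidden among the edges of $R$. A set of $d$ edges is then very unlikely to contain $\ell$ of them, however it is chosen. A multiplication at most doubles the larger overlap with $K$, so a circuit must pass through this range in order to form a heavy monomial.

The difficulty is that a point $X$ drawn from $F_G$ depends on $G$, and may reveal $K$ entirely. We use monotonicity to bound the light part of $F_G$ by integrands of graphs in which only $3\ell$ edges are planted. Points drawn from those integrands do not reveal $K$.

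It follows that the light and heavy parts of $F_G$ live on almost disjoint regions of the cube. By isoperimetry, this is impossible for a smooth function with small $\beta$.

## 3 The Proof

### 3.1 Bottlenecks and the Parameter $\beta$

The first lemma is a version of the isoperimetric inequality of [2]. Distances are measured in the norm $\|\cdot\|_\infty$.

**Lemma 3.1.** *Let $F$ be positive and continuous and satisfy (2). Let $S_1,S_2$ be relatively open subsets of $C$ at distance at least $\delta>0$, and let $S_3$ be the rest of $C$. Then*

$$\int_{S_3}F\ \ge\ \frac\delta2\,e^{-\beta}\min\Big(\int_{S_1}F,\ \int_{S_2}F\Big).$$

*Proof.* We use the localization lemma of Lovász and Simonovits [20]. It states that if two lower semicontinuous integrable functions on $\mathbf R^N$ have positive integrals, then both have positive integrals along some segment, with a weight that is the $(N-1)$-th power of a nonnegative affine function.

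Put $\kappa=\delta e^{-\beta}/2$ and suppose that the claim fails. Apply the localization lemma to $F\cdot(\kappa\mathbf 1_{S_i\cap\,\mathrm{int}\,C}-\mathbf 1_{S_3})$ for $i=1,2$. We obtain a segment in $C$, of length at most 1, and a log-concave weight $w$, such that $\phi=wF$ satisfies $\int_{S_3}\phi<\kappa\int_{S_i}\phi$ along the segment for both $i$.

Let $X^*$ maximize $\phi$. By (2), $\phi(Y)\ge e^{-\beta}\phi(X)$ whenever $Y$ lies between $X^*$ and $X$. One of the two sets, say $S_1$, is at distance at least $\delta/2$ from $X^*$. On each side of $X^*$ that meets $S_1$, take the first point of the closure of $S_1$. The open interval of length $\delta/2$ preceding it lies in $S_3$, and it carries at least $\kappa$ times the mass of $S_1$ on that side. This is a contradiction. ∎

**Lemma 3.2.** *Let $F=F^-+F^+$ with $F^\pm\ge0$, and let $U\ge F^-$. Suppose that $F$ and $U$ are positive and satisfy (1), and that $F$ satisfies (2). Put*

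$$\Phi=\int_C U\,\frac{F^+}{F},\qquad M=\min\big(I(F^-),I(F^+)\big).$$

*Then $\Phi\ge Me^{-\beta}/(100\alpha)$.*

*Proof.* We may assume $\Phi\le M/8$. Let $r=F/U$. Where $r\ge2$ we have $F^+/F\ge1/2$, so $\int_{r\ge2}U\le2\Phi$. Where $r\le4$ we have $F^+\le4UF^+/F$. Therefore

$$\int_{r<2}F\ge I(F^-)-2\Phi\ge\frac M2,\qquad \int_{r>4}F\ge I(F^+)-4\Phi\ge\frac M2,\qquad \int_{2\le r\le4}F\le8\Phi .$$

Since $\ln r$ is $2\alpha$-Lipschitz, the first two sets are at distance at least $\ln2/(2\alpha)$. Lemma 3.1 gives $8\Phi\ge Me^{-\beta}\ln2/(8\alpha)$, which implies the claim. ∎

We will take for $U$ a sum of functions $F_H$. Such a sum, unless it vanishes identically, is positive and satisfies (1).

### 3.2 Definition and Properties of the Graphs

Fix an even integer $b\ge16$ and an integer $\ell\ge1$, and put

$$q=2^{b/2},\qquad k=4b\ell,\qquad \Omega=[k]\times[q]^2 .$$

A *symbol* is an element of $\mathbf F_2^b$, read as a pair in $[q]^2$. A word of $k$ symbols is identified with a $k$-element subset of $\Omega$.

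**Lemma 3.3.** *There is a linear map $A:\mathbf F_2^{k/2}\to(\mathbf F_2^b)^k$, computed by a Boolean circuit of size $O(kb)$, such that*

*(a) for uniformly random $y$, any $\ell$ symbols of $Ay$ are independent and uniform;*

*(b) for $y\ne y'$, the words $Ay$ and $Ay'$ agree in fewer than $k/8$ positions.*

*Proof.* We use the idea of the linear-size hash functions of [4, 13]. By Spielman's theorem [24], there is a linear encoding $E$ of $kb$ bits, with constant rate and constant relative distance $\delta_0>0$, that is computed by $O(kb)$ XOR gates. Reversing the wires gives a circuit of size $O(kb)$ for $E^{T}$.

Take a bipartite graph with $O(kb)$ edges, on two copies of the output coordinates of $E$, that has an edge between any two sets of density $\delta_0$ on opposite sides. A sparse random graph has this property. Let $D$ be a matrix with independent random bits on these edges and zeros elsewhere. Let $A$ be the restriction of $E^TDE$ to the first $k/2$ input coordinates.

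For nonzero $u$ and $y$, the bit $u^TAy=(Eu)^TD(Ey)$ is unbiased. Hence $Ay$ is uniform for each $y\neq0$, and $A^Tu$ is uniform for each $u\ne0$.

Property (a) fails only if $A^Tu=0$ for some nonzero $u$ supported on $\ell$ symbols. This has probability at most $\binom k\ell2^{b\ell-k/2}\le(4eb\,2^{-b})^\ell<1/2$. Property (b) fails with probability at most $2^{k/2}\,2^k\,2^{-bk/8}\le2^{-k/2}<1/2$. ∎

The $2^{k/2}$ words $Ay$ are the *codewords*.

**Lemma 3.4.** *There is an absolute constant $c_1\ge1$ with the following property. For every $n\ge c_1kq$ there are a graph $G_0$ on $n$ vertices and an identification of $\Omega$ with a set of its non-edges, such that for every $T\subseteq\Omega$ the graph $G_0\cup T$ has a Hamilton path if and only if $T$ contains a codeword.*

*Proof.* Extend the circuit for $A$ so that it has output wires $u_{ia}$ and $v_{ia}$ for $i\in[k]$ and $a\in[q]$. If the $i$-th symbol of $Ay$ is $(a,a')$, then $u_{ia}$ and $v_{ia'}$ carry 0, and the other outputs with index $i$ carry 1. With standard decoders this takes $O(kq)$ gates. We use AND, NOT and COPY gates, so that each wire is produced once and consumed once.

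For each wire $w$ create two nodes $w^1$ and $w^0$. Form an acyclic digraph as a series of stages, the exit node of each stage being the entry node of the next. Every gate has a stage, whose routes from entry to exit are as follows. The empty route is a direct arc.

| Gate | Routes |
|---|---|
| input, producing $o$ | empty; $\ o^1$ |
| NOT, from $w$ to $o$ | empty; $\ w^0o^1$ |
| COPY, from $w$ to $o_1,o_2$ | $w^0$; $\ o_1^1o_2^1$ |
| AND, from $w_1,w_2$ to $o$ | $w_1^0$; $\ w_2^0$; $\ w_1^0w_2^0$; $\ o^1$ |

Every $i\in[k]$ has one further stage. It has arcs from the entry to all the $u_{ia}^0$, arcs from all the $v_{ia'}^0$ to the exit, and an arc $u^0_{ia}\to v^0_{ia'}$ for each $(i,a,a')\in T$.

Consider a path through all the stages that visits exactly one of $w^0,w^1$ for every wire $w$. It gives each wire a value, and the table says that these values form a correct evaluation of the circuit. In stage $i$ it must use the arc of the $i$-th symbol of $Ay$. Thus such a path exists if and only if $T$ contains a codeword.

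Next replace each pair $w^0,w^1$ by three vertices $x,y,z$ with arcs $x\leftrightarrow y\leftrightarrow z$. Arcs into $w^0$ now enter $x$, and arcs out of $w^0$ leave $z$. For $w^1$ the roles of $x$ and $z$ are exchanged. A Hamilton path must run from the first entry to the last exit, so it crosses each triple as $xyz$ or as $zyx$. Hamilton paths therefore correspond to the paths considered above.

Finally apply Karp's reduction to undirected graphs [17]. Replace each vertex $v$ by a path $v_{\rm in}v_{\rm mid}v_{\rm out}$, and each arc $(u,v)$ by the edge $u_{\rm out}v_{\rm in}$. The source and the sink yield vertices of degree one, which are the ends of every Hamilton path. Attach a path to one of them to bring the number of vertices to $n$. Each element of $\Omega$ has become one edge, and distinct elements give distinct edges. ∎

**Choice of parameters.** Given $n\le d\le n^2$, let $b\ge16$ be the least even integer with $2^{b/2}\ge2^{19}c_1b^4d/n$, and let $\ell=\lfloor n/(4c_1bq)\rfloor$. By minimality, $q\le2^{20}c_1b^4d/n$ and $b=O(\ln(2d/n))$. Consequently

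$$\ell+1=\Omega(\Gamma). \tag{3}$$

If $\ell\ge1$, then Lemma 3.4 applies, and $\ell\ge n/(8c_1bq)$ gives

$$\ell q^2\ge2^{16}b^3d. \tag{4}$$

### 3.3 Bounding the Integrals

Fix an integrand as in Theorem 1.2 or Theorem 1.5, and assume for now that $\ell\ge1$. A monomial *lies in* a graph $H$ if all its edges belong to $H$. The value of a gate at $H$ is the total coefficient of its monomials that lie in $H$.

Put $Z(H)=I(F_H)$, and let $\mu_H$ be the probability measure with density $F_H/Z(H)$. If $Z(H)=0$, which can happen only in Theorem 1.2, let $\mu_H$ be uniform on $C$. We read $0/0$ as $0$.

For $R\subseteq\Omega$, a codeword $K$ and $W\subseteq[k]$, let $K_W$ be the part of $K$ in the positions $W$, and put

$$G=G_0\cup R\cup K,\qquad G_W=G_0\cup R\cup K_W .$$

Write $F_G=F^-+F^+$, where $F^-$ collects the light monomials and $F^+$ the heavy ones, and put $Z^\pm=I(F^\pm)$. Every light monomial lying in $G$ lies in some $G_J$ with $|J|=\ell$. Hence

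$$U:=\sum_{|J|=\ell}F_{G_J}\ \ge\ F^- .$$

As in Lemma 3.2, let $\Phi=\int UF^+/F_G$.

For a gate $v$ of $P_X$, let $h_v(H)$ be the fraction of its value at $H$ that comes from heavy monomials. Define

$$\eta_W(X)=\sum_v h_v(G_W),\qquad \xi_W=\int\eta_W\,d\mu_{G_W},\qquad \xi=\sum_{|W|=3\ell}\xi_W .$$

**Lemma 3.5.** *If $R$ is a uniformly random subset of $\Omega$ and $K$ is an independent uniformly random codeword, then $\mathbf E\,\xi\le s\,32^{-\ell}$.*

*Proof.* For a graph $H$, let $\psi(H,K)=\int\sum_vh_v(H)\,d\mu_H$, so that $\xi_W=\psi(G_W,K)$. A fixed monomial has at most $d$ edges. By Lemma 3.3(a), it is heavy with probability at most $\binom d\ell q^{-2\ell}$. Thus, for every fixed $H$,

$$\mathbf E_K\,\psi(H,K)\le s\,\big(ed/(\ell q^2)\big)^\ell .$$

Given $K$, the set $R\cup K_W$ is distributed as $R$ conditioned on containing $K_W$. For $|W|=3\ell$ this event has probability $8^{-\ell}$. Therefore $\mathbf E\,\xi_W\le8^\ell\,\mathbf E\,\psi(G_0\cup R,K)$, and in the last expectation the graph is independent of $K$.

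There are $\binom k{3\ell}\le(4b)^{3\ell}$ sets $W$. By (4),

$$\mathbf E\,\xi\le s\Big(\frac{2^9e\,b^3d}{\ell q^2}\Big)^\ell\le s\Big(\frac e{128}\Big)^\ell\le s\,32^{-\ell}.\qquad∎$$

**Lemma 3.6.** *For any $R$ and $K$ with $4d\xi\le1$, we have $Z^->0$ and $\Phi\le4d\,8^\ell\xi\,Z^-$.*

*Proof.* Fix $X$. Let $m_v$ be the fraction of the value of gate $v$ at $G$ that comes from monomials with between $\ell$ and $2\ell$ distinct edges in $K$. Let $m=\max_vm_v$. We claim that every gate of positive degree satisfies

$$h_v(G)\le(2\deg v-1)\,m .$$

Gates of degree zero, and gates that vanish at $G$, have $h_v(G)=0$. For a variable, $h_v(G)=m_v$. At a sum gate, $h_v(G)$ is a convex combination of its values at the two inputs. Multiplication by a positive constant changes nothing.

It remains to consider a product $v$ of two gates $u,u'$ of positive degree. Draw a monomial of $v$ lying in $G$, with probability proportional to its coefficient. It is distributed as the product of independent draws from $u$ and $u'$. If both factors are light, the product has fewer than $2\ell$ edges in $K$. Hence $h_v(G)\le h_u(G)+h_{u'}(G)+m_v$, and the claim follows by induction.

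Now fix $J\subseteq[k]$ with $|J|=\ell$. In what follows $W$ ranges over sets of size $3\ell$. Each monomial counted by $m_v$ is heavy and lies in $G_W$ for some $W\supseteq J$. The value of $v$ at $G_W$ is at most its value at $G$, so $m_v\le\sum_{W\supseteq J}h_v(G_W)$. Applying the claim to the output gate, we get

$$\frac{F^+(X)}{F_G(X)}\ \le\ 2d\sum_{W\supseteq J}\eta_W(X). \tag{5}$$

Multiply (5) by $F_{G_J}(X)$, and use $F_{G_J}\le F_{G_W}$ on the right. Then integrate and sum over $J$. Each $W$ contains at most $8^\ell$ sets $J$, so

$$\Phi\ \le\ 2d\,8^\ell\sum_W\xi_W\,Z(G_W).$$

The light monomials contribute at most $Z^-$ to $Z(G_W)$, and the heavy ones at most $\xi_WZ(G_W)$. Since $\xi_W\le1/2$, we have $Z(G_W)\le2Z^-$. This proves the bound on $\Phi$.

In Theorem 1.5, $Z^-\ge I(f_\emptyset)>0$. In Theorem 1.2, suppose that $Z^-=0$. Then every $F_{G_W}$ vanishes identically, and so do $U$ and $F^-$. As $F_G$ is positive, the left side of (5) equals 1 everywhere. Every $\mu_{G_W}$ is now uniform, so integrating (5) gives $1\le2d\xi$, a contradiction. ∎

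**Lemma 3.7.** *There are $R$ and $K$ such that $\xi\le4s\,32^{-\ell}$ and $K$ is the only codeword in $R\cup K$. If the integrand has a gap, they can be chosen so that also $Z^-\le1$.*

*Proof.* Choose $R$ and two codewords $K,K'$ independently and uniformly. Consider the following events.

1. Both $(R,K)$ and $(R,K')$ satisfy the bound on $\xi$. By Lemma 3.5 and Markov's inequality, this fails with probability at most $1/2$.
2. $K\ne K'$. This fails with probability $2^{-k/2}$.
3. No third codeword is contained in $R\cup K\cup K'$. Each has more than $3k/4$ elements outside $K\cup K'$, so this fails with probability at most $2^{k/2-3k/4}$.
4. $R$ contains at most $3k/4$ elements of each of $K$ and $K'$. By Hoeffding's inequality, this fails with probability at most $2e^{-k/8}$.

Since $k\ge64$, there is a choice for which all four hold. Put $B=R\cup(K\cap K')$. The sets $K\setminus B$ and $K'\setminus B$ are disjoint, and each has at least $k/8\ge2\ell$ elements. In particular, both pairs satisfy the first assertion.

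Suppose now that the integrand has a gap. Delete from $G_0\cup R\cup K\cup K'$ a random element of $K\setminus B$ and a random element of $K'\setminus B$. The resulting graph $H$ contains no codeword, so $Z(H)\le1$.

All the monomials lying in $G_0\cup B$ survive. Let $Z_0$ be their total integral. The monomials that are light for $K$, and lie in $G_0\cup R\cup K$ but not in $G_0\cup B$, have total integral at least $Z^-(K)-Z_0$. Each of them survives with probability at least $1/2$. The same holds for $K'$, and the three families of monomials are disjoint. Therefore

$$1\ \ge\ \mathbf E\,Z(H)\ \ge\ Z_0+\frac{Z^-(K)-Z_0}2+\frac{Z^-(K')-Z_0}2\ =\ \frac{Z^-(K)+Z^-(K')}2 .$$

One of the two codewords is as required. ∎

*Proof of Theorems 1.2 and 1.5.* Suppose first that $16ds\le4^\ell$, so that $\ell\ge1$. Take $R$ and $K$ from Lemma 3.7. Then $4d\xi\le1$, and Lemma 3.6 gives $Z^->0$ and $\Phi\le16ds\,4^{-\ell}Z^-$.

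If the integrand has gap $\epsilon$, then $Z^+=Z(G)-Z^-\ge\epsilon\ge\epsilon Z^-$. Under the other hypothesis of Theorem 1.5, Lemma 3.4 shows that every state containing a Hamilton path contains $K$ and is therefore heavy. So again $Z^+\ge\epsilon Z(G)\ge\epsilon Z^-$. In both cases

$$\frac{\Phi}{\min(Z^-,Z^+)}\ \le\ \frac{16ds}{\epsilon}\,4^{-\ell}. \tag{6}$$

In Theorem 1.2, Lemma 3.2 and (6) give $4^\ell\le1600\,ds\,\alpha e^\beta/\epsilon$. This inequality is trivial when $16ds>4^\ell$, so it always holds. Taking logarithms and using (3) and $d\le n^2$ proves the theorem.

In Theorem 1.5, the stationary flow from the light states to the heavy ones is

$$\frac1{Z(G)}\int\frac{F^-F^+}{F_G}\ \le\ \frac{\Phi}{Z(G)} .$$

The two classes have stationary probabilities $Z^\pm/Z(G)$. Hence the conductance is at most the right side of (6). This too is trivial when $16ds>4^\ell$, and (3) completes the proof. ∎

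Corollary 1.3 follows at once from Theorem 1.2.

### 3.4 Integrands of Degree $n-1$

We now prove Theorem 1.4. For the lower bound we may assume that $n$ is large and $s\le e^n$.

Let $m$ be the largest odd integer with $3(m+1)\le n$. Take the digraph on $\{0,\dots,m\}$ with all arcs except those entering $0$ or leaving $m$. Convert it into an undirected graph $H$ on $n$ vertices, as at the end of Lemma 3.4. After identifying $0$ with $m$, the Hamilton paths of $H$ correspond to the $(m-1)!$ permutations of $m$ points that are $m$-cycles. They all have the same ends, and hence the same degree sequence.

Set the variables outside $H$ to zero. Call a monomial *junk* if it is not a Hamilton path, and let $\Psi(X)$ be the total coefficient of junk in $P_X$. Having at most $n-1$ edges, a junk monomial either fails to connect the $n$ vertices or is a tree with at least three leaves. So it lies in a disjoint union of two cliques, or in a clique with three pendant vertices. There are at most $2^n+n^6$ such graphs, and none has a Hamilton path. Therefore

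$$I(\Psi)\le2^n+n^6. \tag{7}$$

**Lemma 3.8.** *For each $X$ there is a list $L(X)$ of at most $\Lambda=2^{O(n)}(\ln ns)^n$ Hamilton paths of $H$ such that $\sum_{p\notin L(X)}f_p(X)\le ns\,\Psi(X)$.*

*Proof.* Replace each gate that computes a constant by that constant. A *parse tree* of a gate is obtained by unfolding the circuit, keeping one input at each sum and both inputs at each product. Its weight is the product of its constant leaves, and its monomial is the product of its variable leaves. We ignore trees of weight zero. The *type* of a tree is the degree sequence of its monomial, viewed as a multigraph.

For each nonconstant gate $v$, let $\tau_v$ be a type of largest total weight among the parse trees of $v$, with ties broken in a fixed order. A parse tree is *regular* if each of its subtrees rooted at a nonconstant gate $v$ has type $\tau_v$. Let $L(X)$ consist of the Hamilton paths that have a regular parse tree.

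An irregular parse tree of a Hamilton path splits into a subtree at some gate $v$, of a type $\tau\ne\tau_v$, and the surrounding context. The context determines $\tau$, since all Hamilton paths have the same type. Filling the context with the trees of type $\tau_v$ instead gives at least as much weight, and produces only junk.

A parse tree arises in this way at most $ns$ times. Indeed, a nonconstant gate occurs in it fewer than $n$ times, because its occurrences head disjoint subtrees, each of which could be given positive degree. This proves the inequality.

To bound the size of the list, let $j=\lceil\ln ns\rceil$ and take a regular parse tree of a Hamilton path. Repeatedly cut off a minimal subtree with at least $j$ remaining variable leaves. Together with the remainder, this gives at most $n/j+1$ pieces, each with fewer than $2j$ variable leaves.

Record the root gate of each piece and the piece from which it hangs. There are at most $2(ns)^{n/j+1}=2^{O(n)}$ such records. By regularity, the record determines the degree sequence of every piece. A degree sequence with $i<2j$ edges has at most $(2i-1)!!\le(4j)^i$ realizations. Hence $|L(X)|\le2^{O(n)}(4j)^n$. ∎

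*Proof of the lower bound.* We first show that a uniformly random Hamilton path $p$ of $H$ has $I(f_p)\ge1/2$ with probability $1-o(1)$. The path has $m$ edges that come from arcs, and any $\lceil m/4\rceil$ given arcs belong to it with probability $n^{-\Omega(n)}$. By (7), the junk lying in $p$ that uses at least $m/4$ arcs has expected integral $o(1)$.

Each remaining junk monomial survives the deletion of a random arc of $p$ with probability at least $3/4$. The deletion destroys the Hamilton path, so these monomials have total integral at most $4/3$. Since $I(F_p)\ge2$, the claim follows.

Call two Hamilton paths *opposite* if their $m$-cycles $\sigma,\sigma'$ are such that $\sigma'^{-1}\sigma$ is an $m$-cycle. By a theorem of Boccara [3], for odd $m$ an $m$-cycle is a product of two $m$-cycles in exactly $D=2(m-1)!/(m+1)$ ways. So each path is opposite to $D$ others.

The union of two opposite paths contains no third Hamilton path. To see this, let $\pi$ be a permutation with $\pi(i)\in\{\sigma(i),\sigma'(i)\}$ for all $i$. If $\pi$ agrees with $\sigma$ at $i$, then by injectivity it does so at $\sigma'^{-1}\sigma(i)$, and hence everywhere.

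Choose an ordered opposite pair $(p,p')$ uniformly, and put $A=\{X:p\in L(X)\}$. By Lemma 3.8,

$$\mathbf E\int_{C\setminus A}f_p\le\frac{ns\,I(\Psi)}{D},\qquad \mathbf E\int_A\Psi\le\frac{\Lambda\,I(\Psi)}D,\qquad \mathbf E\,\frac{\int_Af_{p'}}{I(f_{p'})}\le\frac\Lambda D .$$

By symmetry, $I(f_p)\ge I(f_{p'})\ge1/2$ with probability at least $1/2-o(1)$. Fix such a pair for which the three quantities are at most ten times the displayed bounds.

Let $G=p\cup p'$, $F^+=f_p$, $F^-=F_G-f_p$ and $U=\sum_{e\in p}F_{G-e}$. Every monomial other than $p$ misses an edge of $p$, so $F^-\le U\le nF^-$. Also $f_{p'}\le F^-\le f_{p'}+\Psi$. In the notation of Lemma 3.2, we have $M\ge I(f_{p'})\ge1/2$ and

$$\Phi\le n\int\min(F^+,F^-)\le n\Big(\int_{C\setminus A}f_p+\int_A\Psi+\int_Af_{p'}\Big)\le2^{O(n)}\frac\Lambda D\,M .$$

That lemma gives $\beta+\ln\alpha\ge\ln D-\ln\Lambda-O(n)$. Since $\ln D=\frac13n\ln n-O(n)$, this is the stated bound. ∎

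*Proof of the upper bound.* Use one coordinate $x_v$ for each vertex $v$, and let $\Delta_i=[(i-1)/n,\ (i-\frac12)/n]$. For a walk $p=(v_1,\dots,v_n)$ put

$$g_p(X)=\prod_{i=1}^n\exp\big(-n^3\,\mathrm{dist}(x_{v_i},\Delta_i)\big),\qquad F_G=\frac12+2(2n)^n\sum_{p\text{ a walk in }G}g_p .$$

The recurrence over the length and the last vertex of a walk, as in [18], computes $F_G$ with size $O(n^3)$ and degree $n-1$. Clearly $\alpha\le n^4$.

If $p$ is a Hamilton path, then $g_p=1$ on a box of volume $(2n)^{-n}$. If $p$ repeats a vertex, then $g_p\le e^{-n^2/2}$ everywhere. There are at most $n^n$ walks, so the integrand has gap 1 for large $n$.

Finally, $\frac12\le F_G\le\frac12+2(2n)^nn^n$. Inequality (2) holds with $\beta$ equal to the oscillation of $\ln F_G$, which is at most $2n\ln n+O(n)$. ∎

### 3.5 A Log-concave Integrand of Quadratic Degree

*Proof of Proposition 1.6.* Let $N=\binom n2$, with one coordinate $x_e$ for each edge, and let $t=n^3$. Let $\Pi$ be the convex hull of the incidence vectors of all Hamilton paths, and let $\rho(X)$ be the $\ell_1$-distance from $X$ to $\Pi$. Take

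$$P_X(z)=e^{t-t\rho(X)}\prod_e\Big(e^{-tx_e}+(1-e^{-tx_e})z_e\Big).$$

Then

$$\ln F_G(X)=t\Big(1-\rho(X)-\sum_{e\notin G}x_e\Big).$$

This function is concave, and it satisfies (1) with $\alpha=2tN\le n^5$.

If $G$ has no Hamilton path, every $Y\in\Pi$ has $\sum_{e\notin G}y_e\ge1$. Hence $F_G\le1$ everywhere. If $Y$ is the incidence vector of a Hamilton path of $G$, then $\ln F_G(X)\ge t-2t\|X-Y\|_1$. So $I(F_G)\ge e^t(4t)^{-N}\ge2$ for large $n$.

If P = NP, linear optimization over $\Pi$ takes polynomial time. By the equivalence of optimization and separation [9], so does the linear program that defines $\rho(X)$. ∎

## 4 Conclusions

No choice of positive weights, auxiliary variables or monotone dynamic program of linear degree makes the running time bound of Applegate and Kannan subexponential for Hamilton Path. Near log-concavity entered the proof only through Lemma 3.1, so the same bottleneck excludes any other hypothesis that implies a comparable isoperimetric inequality.

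The restrictions of Definition 1.1 matter. Our results say nothing about circuits that use cancellation, as the later algebraic sieves do [19]. Nor do they cover weights that are learned from the input graph, as in the algorithm for the permanent [15]. By Proposition 1.6, removing the bound on the degree for polynomial-time integrands would separate P from NP.

Two quantitative questions remain. We do not know whether $n^2/d$ is the right order at intermediate degrees. We also do not know whether the bound $\Omega(n\log n)$ of Theorem 1.4 holds for polynomial-size integrands of every linear degree.
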